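# Efficient Adaptive A/B Testing Under Unknown State-Space Dynamics and Random Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online A/B test, both the arm means and the number of arriving users change over time. Shao, Wei and Wang (2026) derived the variance of a Kalman smoother estimator of the running treatment effect, and a model-adjusted Neyman allocation, for constant batch sizes and known, independent AR(1) arm means. We determine the smallest asymptotic variance $V^\star$ over all adaptive designs and all estimators, for every finite-valued stationary ergodic traffic process and every stable linear dynamics. Correlated arms, unknown long-run levels and integer group sizes are allowed. One procedure attains $V^\star$, with valid Wald intervals, without knowing the dynamics, the noise variances, the traffic law or the horizon. It needs only $2+\delta$ moments. With Gaussian errors no procedure does better, even one that knows all these quantities. For divisible batches we characterize the optimal stationary designs by a conditional Neyman rule. We also find exactly when the unclipped model-adjusted allocation remains optimal under varying traffic, and show that it can lose the largest factor that positivity permits.

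## 1 INTRODUCTION

Online experiments seldom receive the same number of users in every period. Weekends and promotions move traffic while the arm means drift. A smoother lets a busy period supply information about its quiet neighbors, to an extent that differs between arms. The best split of today's batch therefore depends on earlier traffic, and on traffic that has not yet arrived.

Our starting point is Shao, Wei and Wang (2026), henceforth SWW. Their Theorems 4.4 and 4.5 give the asymptotic variance of the smoother estimator and state that a model-adjusted Neyman allocation minimizes it. The derivation assumes a constant batch size, a constant allocation, Gaussian observations, and independent AR(1) arms with known dynamics and known long-run level. The optimality proof minimizes over one constant fraction, for one estimator.

**Remark.** These restrictions affect the conclusions. When batch sizes vary, the model-adjusted rule is in general not optimal (Theorem 4.6). When the level is unknown and batch sizes are constant, no method improves to first order on time-averaging with Neyman allocation (Corollary 5.1).

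One line of earlier work concerns efficiency over classes of designs. Hahn et al. (2011) optimize the propensity score, and Armstrong (2022) proves that adaptivity cannot improve the resulting bound. Li and Simchi-Levi (2026) express the bound of a sequential design through its average propensity. These results concern independent units, and Neyman regret bounds (Dai et al., 2023; Neopane et al., 2024) concern estimators that do not smooth a latent state. Under drift, Wu et al. (2025) treat smooth trends, and Sahu and Wells (2026) treat inference on the current effect. We know of no efficiency bound over adaptive designs for the SWW model.

A second line is sensor scheduling. That the Gaussian posterior covariance depends only on the realized schedule goes back to Meier et al. (1967). Zhao et al. (2014) and Mo et al. (2014) approximate optimal schedules by periodic ones, for filtering error with known dynamics and a fixed budget. Our optimality condition is a nonanticipating analogue of those for Bayesian $c$-optimal design (El-Krunz and Studden, 1991).

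Our design borrows from universal prediction. Algoet (1994) identified the optimal long-run loss for ergodic processes. Merhav et al. (2002) handle losses with memory by blocking, and Uziel and El-Yaniv (2017) handle long-run constraints by learning a multiplier. Here the loss is the variance of an estimator, depends on past and future traffic, and must itself be estimated.

**Contributions.** First, we prove a lower bound $V^\star$ for all adaptive designs and estimators. Second, we attain it with one procedure for all dynamics and traffic laws in the model. Together these form our main result, Theorem 4.3. Third, we extend the SWW fixed-point equation to a necessary and sufficient optimality condition under random traffic. Fourth, for AR(1) arms we determine when the SWW rule is optimal and its exact worst-case loss.

## 2 NOTATION, PROBLEM STATEMENT, AND ASSUMPTIONS

There are $K$ arms $d=0,\dots,K-1$. At the start of period $t$ the experimenter sees a traffic state $X_t$ in a finite set $\mathcal X$. It records the batch size $n(X_t)$ and possibly calendar variables or forecasts. The experimenter then chooses group sizes $N_t\in\mathcal N(X_t)$, where each $\mathcal N(x)\subset(0,\infty)^K$ is a known nonempty compact set. The *fractional* two-arm case of SWW is
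$$\mathcal N(x)=\{n(x)(1-\pi,\pi):\varepsilon\le\pi\le1-\varepsilon\},\qquad 0<\varepsilon<1/2 .$$
Finite sets of integer vectors are also allowed.

The vector of period means satisfies
$$\bar Y_t=\mu_t+e_t,\qquad \mu_t=m(X_t)+\zeta_t+z_t,\qquad z_t=\sum_{s=1}^{t}\Psi_{t-s}\eta_s. \tag{1}$$
Here $\zeta$ is a transient. The level $m$ is an unknown element of a known linear space $M$ of functions $\mathcal X\to\mathbb R^K$, with inner product $\langle m,\lambda\rangle=\sum_xm(x)^\top\lambda(x)$. Put
$$\Gamma_h=\Gamma_{-h}^\top=\sum_{k\ge0}\Psi_{k+h}\Psi_k^\top\quad(h\ge0),\qquad R(\nu)=\operatorname{diag}\big(\sigma_d^2/\nu(d)\big),\quad\sigma_d>0.$$

**Example 1: Stable state-space models.** Let $\mu_t=m(X_t)+Hx_t$ and $x_t=Fx_{t-1}+Q^{1/2}\eta_t$, where $F$ has spectral radius below one. Then $\Psi_k=HF^kQ^{1/2}$ and $\zeta_t=HF^tx_0$. SWW's variance formula concerns $H=I$, $F=\operatorname{diag}(\beta_d)$, $Q=\operatorname{diag}(q_d)$ and $M=\{0\}$.

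**Example 2: Unknown levels and calendar effects.** Taking $M$ to be the constant functions leaves the long-run arm means unknown. Taking all functions of the weekday allows seasonal means that are correlated with traffic.

**Target estimand.** For a fixed $c\in\mathbb R^K$, the target is $\bar\tau_T=T^{-1}\sum_{t\le T}c^\top\mu_t$. In the fractional two-arm case we take $c=(-1,1)^\top$.

Fix $\delta\in(0,2]$.

**Assumption 2.1** (Traffic). $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and every state has positive probability.

**Assumption 2.2** (Dynamics). The $\eta_t$ are i.i.d. with mean zero, identity covariance and finite moment of order $2+\delta$. Also $\sum_kk\|\Psi_k\|<\infty$ and $\sum_t\|\zeta_t\|_{L^{2+\delta}}<\infty$.

**Assumption 2.3** (Sampling noise). Period $t$ reveals $\bar Y_t$ and a variance statistic $S_t\in[0,\infty)^K$. The pair $(e_t,S_t)$ is a measurable function of $N_t$ and a noise variable $\xi_t$, and the $\xi_t$ are independent. For each fixed admissible value $\nu$ of $N_t$, the error $e_t$ has mean zero and covariance $R(\nu)$, and $\mathbb ES_t(d)=\sigma_d^2$. The moments $\mathbb E|e_t|^{2+\delta}$ and $\mathbb E|S_t|^{1+\delta/2}$ are bounded uniformly in $t$ and $\nu$.

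**Assumption 2.4** (Adaptive allocation). $N_t$ is a measurable function of $X_{\le t}$, earlier observations and a random seed $U$. The objects $X,U,\zeta,\eta,\xi$ are mutually independent.

Within-period sample variances serve as $S_t$ when units have i.i.d. errors and each group has at least two units. The *Gaussian case* means that $\eta_t$ is Gaussian and that, for each fixed $\nu$, $e_t$ is Gaussian and independent of $S_t$.

**Problem statement.** Knowing only $c$, $M$ and the sets $\mathcal N(x)$, we seek:

1. *(Design)* an allocation rule that permits the least possible asymptotic variance;
2. *(Estimation)* an estimator of $\bar\tau_T$ with that variance;
3. *(Inference)* a consistent estimator of that variance.

## 3 ESTIMATORS

### 3.1 Weighted Time-Average Estimator

Let $\hat m_T$ be the minimum-norm minimizer of $\sum_{t\le T}|\bar Y_t-m'(X_t)|^2$ over $m'\in M$.

**Definition 3.1** (Weighted estimator). For weights $a_t\in\mathbb R^K$,
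$$\hat\tau_T=\frac1T\sum_{t\le T}\Big\{c^\top\hat m_T(X_t)+a_t^\top\big(\bar Y_t-\hat m_T(X_t)\big)\Big\}. \tag{2}$$

The choice $a_t=c$ gives the naive time average.

### 3.2 Smoother Weights

For an interval $B$ of periods, let $\Gamma_B=(\Gamma_{t-s})_{t,s\in B}$, and let $R_B$ be block diagonal with blocks $R(N_t)$. In matrix formulas, $c$ and $\lambda\in M$ stand for the stacked vectors $(c)_{t\in B}$ and $(\lambda(X_t))_{t\in B}$. Define the variance criterion
$$Q_B(a,N)=(a-c)^\top\Gamma_B(a-c)+a^\top R_Ba .$$
Define the imbalance $D_B(a)\in M$ by
$$\langle\lambda,D_B(a)\rangle=\sum_{t\in B}\lambda(X_t)^\top(c-a_t)\quad\text{for all }\lambda\in M .$$
An unknown level requires a small imbalance, which we enforce with a multiplier $\lambda$:
$$\ell_B(N,\lambda)=\min_a\{Q_B(a,N)+2\langle\lambda,D_B(a)\rangle\}. \tag{3}$$
This is a concave quadratic in $\lambda$. The minimizer is
$$a=(\Gamma_B+R_B)^{-1}(\Gamma_Bc+\lambda). \tag{4}$$
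For $M=\{0\}$ and $B=[1,T]$, these weights give the Kalman smoother estimator with stationary initialization.

### 3.3 Estimating the Dynamics

After $T$ periods, let $\hat W_t=\bar Y_t-\hat m_T(X_t)$ and $\hat\sigma_d^2=T^{-1}\{1+\sum_{t\le T}S_t(d)\}$. Set
$$\hat\Gamma_h=\hat\Gamma_{-h}^\top=\frac1T\sum_{t\le T-h}\hat W_{t+h}\hat W_t^\top-\frac{\mathbf 1\{h=0\}}T\sum_{t\le T}\hat R(N_t),\qquad0\le h\le\log T,$$
and set all other lags to zero. Then add to $\hat\Gamma_0$ the smallest nonnegative multiple of $I$ that makes $\sum_h\hat\Gamma_he^{ih\omega}$ positive semidefinite for every $\omega$. Hats on $R$, $Q$ and $\ell$ indicate the use of these estimates.

## 4 STUDY DESIGN AND STATISTICAL INFERENCE

A *plan* of length $L$ is a list $g$ of choices $g_t(x_1,\dots,x_t)\in\mathcal N(x_t)$, $t\le L$.

**Definition 4.1** (Efficiency bound).
$$\phi_L(\lambda)=\min_g\frac1L\mathbb E\,\ell_{[1,L]}(g(X),\lambda),\qquad\phi(\lambda)=\lim_{L\to\infty}\phi_L(\lambda),\qquad V^\star=\sup_{\lambda\in M}\phi(\lambda).$$

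Lemma A.3 shows that the limit exists. Taking $\lambda=0$ shows $V^\star\ge0$, and taking $a=c$ in (3) shows $V^\star<\infty$.

### 4.1 Allocation Strategy

Divide time into consecutive stages $B_j$ of length $j^2$, and let $T_j$ be the end of stage $j$. Fix a countable dense subset of each $\mathcal N(x)$.

A *schedule* consists of a plan $g$ of some length $L$ with values in these subsets, and an offset $r\in\{0,\dots,L-1\}$. Within a stage, it applies $g$ to consecutive complete windows of length $L$, starting after the first $r$ periods. In the remaining periods it makes a fixed default choice. Enumerate the schedules as $i=1,2,\dots$.

**Definition 4.2** (Universal design). Set $\lambda_1=0$. Stage $j$ uses the estimates from the first $T_{j-1}$ periods, with $\hat\Gamma=0$ and $\hat\sigma_d=1$ for $j=1$. For $2^k\le j<2^{k+1}$:

1. Draw $I_j\in\{1,\dots,k+1\}$ with probabilities
$$p_j(i)\propto\exp\Big(-2^{-5k/2}\sum_{2^k\le j'<j}\hat\ell_{j'}(i)\Big),$$
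and follow schedule $I_j$ during $B_j$.
2. At the end of the stage, compute $\hat\ell_j(i)=\hat\ell_{B_j}(N^{i},\lambda_j)$ for $i\le k+1$. Here $N^i$ is the allocation schedule $i$ would have made on the observed traffic.
3. Give the periods of $B_j$ the estimated weights (4), at $\lambda_j$ and the realized allocation. Record $\hat Q_j=\hat Q_{B_j}(a,N)$ and $D_j=D_{B_j}(a)$.
4. Call the stage *regular* if each state's relative frequency in $B_j$ is at least half its relative frequency in $[1,T_j]$. Set $\lambda_{j+1}=\lambda_j+j^{-5/2}D_j$ if it is regular, and $\lambda_{j+1}=\lambda_j$ otherwise.

At time $T$, report (2), using $a_t=c$ in an unfinished stage, and report $\hat V_T=T^{-1}\sum_{j:T_j\le T}\hat Q_j$.

### 4.2 Asymptotic Distribution and Optimality

**Theorem 4.3** (Efficiency over all designs and estimators). *Suppose Assumptions 2.1–2.4 hold.*

*(i) Under the universal design,*
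$$\sqrt T(\hat\tau_T-\bar\tau_T)\xrightarrow{d}\mathrm N(0,V^\star),\qquad\hat V_T\xrightarrow{p}V^\star .$$
*The joint law of $\hat\tau_T-\bar\tau_T$ and $\hat V_T$ does not depend on $m$. If $V^\star>0$, the Wald interval with standard error $(\hat V_T/T)^{1/2}$ has asymptotically exact coverage.*

*(ii) In the Gaussian case, for every $m_0\in M$ and every continuous nondecreasing $w:[0,\infty)\to[0,\infty)$,*
$$\lim_{b\to\infty}\liminf_{T\to\infty}\ \inf_{N,\tilde\tau}\ \sup_{m\in M:\,|m-m_0|\le b/\sqrt T}\mathbb E_m\,w\big(\sqrt T|\tilde\tau-\bar\tau_T|\big)\ \ge\ \mathbb E\,w\big(\sqrt{V^\star}|Z|\big),$$
*where $Z$ is standard normal. The infimum is over all adaptive designs and all estimators. They may depend on $T$, $m_0$, the dynamics, the variances and the traffic law.*

*Proof sketch.* The criterion (3) is nearly additive over intervals. This gives a lower bound on the posterior variance that holds uniformly over adaptive designs. For attainment, exponential weighting competes with every plan, while the multiplier update removes the imbalance. See Appendices B.1 and B.2. □

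Thus the universal procedure is locally asymptotically minimax in the Gaussian case for every bounded $w$. It has the same limit law under all error distributions allowed by the assumptions.

### 4.3 The Optimal Allocation

Let $\mathcal H$ be the space of square-integrable $\mathbb R^K$-valued functions of the path $X$. For such a function $f$, write $f_t$ for its value on the path shifted by $t$, and set $\Gamma f=\sum_h\Gamma_hf_{-h}$.

A *stationary policy* is an $X_{\le0}$-measurable $N\in\mathcal N(X_0)$. It chooses $N_t$ in period $t$. Its variance is
$$V(N)=\min\Big\{\mathbb E\big[(a-c)^\top\Gamma(a-c)+a^\top R(N)a\big]:\ a\in\mathcal H,\ \ \mathbb E[\lambda(X_0)^\top(a-c)]=0\ \ \forall\lambda\in M\Big\}. \tag{5}$$
Write $a^N$ for the unique minimizer. For $M=\{0\}$, Appendix B.3 shows that $V(N)$ is the limiting scaled mean squared error of the Kalman smoother estimator under $N$.

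**Definition 4.4** (Conditional Neyman allocation). Put $f(d)=\mathbb E[a^N(d)^2\mid X_{\le0}]^{1/2}$. The policy $N$ is a *conditional Neyman allocation* if, almost surely, it minimizes $\sum_d\sigma_d^2f(d)^2/\nu(d)$ over $\nu\in\mathcal N(X_0)$.

**Theorem 4.5** (Optimal allocation). *Suppose Assumptions 2.1–2.4 hold and each $\mathcal N(x)$ is convex. Then $V^\star=\min_NV(N)$ over stationary policies, and the minimum is attained. The minimizers are exactly the conditional Neyman allocations.*

*Proof.* See Appendix B.3. □

**Remark** (Relation to the SWW fixed point). In the fractional case with $f\ne0$, the condition reads
$$\pi=\frac{f(1)\sigma_1}{f(1)\sigma_1+f(0)\sigma_0},\quad\text{clipped to }[\varepsilon,1-\varepsilon].$$
In SWW's setting, a constant policy has $f(d)=q_d/\{q_d+(1-\beta_d)^2\sigma_d^2/N(d)\}$, which is their model information fraction. There $V^\star$ equals their optimized smoother variance, and Theorem 4.3 extends its optimality to all designs and estimators. In general, the information fraction is replaced by the conditional root mean square of the weight that the period will eventually receive.

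### 4.4 Efficiency Comparison

Consider the fractional case with $M=\{0\}$ and independent AR(1) arms, $|\beta_d|<1$ and $q_d>0$. Define
$$\alpha_d=\frac{(1-\beta_d)^2}{q_d},\qquad\kappa_d=\frac{\sigma_d\beta_d}{q_d},\qquad\sigma_+=\sigma_0+\sigma_1,\qquad\bar\kappa=\frac{\sigma_0\kappa_0+\sigma_1\kappa_1}{\sigma_+},$$
and $\rho=\{n(X_0)+\sigma_0^2\alpha_0+\sigma_1^2\alpha_1\}/\sigma_+$.

The SWW fixed-point equation, applied to the current batch size, equalizes $\{N(d)+\sigma_d^2\alpha_d\}/\sigma_d$ across arms. Before clipping, its solution is therefore
$$N^{\rm MA}(d)=\sigma_d\rho-\sigma_d^2\alpha_d .$$
For scalar functions of the path, let $Av=2v-v_1-v_{-1}$. Put $G(\kappa)=\mathbb E[(\kappa A+\rho)^{-1}1]$ and $\bar v=(\bar\kappa A+\rho)^{-1}1$.

**Theorem 4.6** (The model-adjusted rule under varying traffic). *In (i)–(iii), suppose that the fractions $N^{\rm MA}(d)/n(X_0)$ lie in $(\varepsilon,1-\varepsilon)$.*

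*(i) We have*
$$\sigma_+G(\bar\kappa)\ \le\ V^\star\ \le\ V(N^{\rm MA})=\sigma_0G(\kappa_0)+\sigma_1G(\kappa_1).$$

*(ii) $V(N^{\rm MA})=V^\star$ if and only if the batch size is constant or $\kappa_0=\kappa_1$.*

*(iii) For periodic traffic, the lower bound in (i) is attained by*
$$N(d)=\sigma_d\,\frac{1-\kappa_dA\bar v}{\bar v}-\sigma_d^2\alpha_d \tag{6}$$
*whenever this is well defined and admissible. For i.i.d. traffic with nonconstant batch size and $\kappa_0\ne\kappa_1$, that bound is strict.*

*(iv) Over all AR(1) parameters, variances and traffic laws, the clipped rule satisfies*
$$\sup\frac{V(N^{\rm MA})}{V^\star}=\frac{1-\varepsilon}{\varepsilon}.$$
*No stationary policy has a larger ratio on any instance.*

*Proof.* See Appendix B.4. □

## 5 EXTENSIONS AND DISCUSSIONS

### 5.1 Unknown Long-Run Level

A known level means that the long-run treatment effect is known before the experiment starts. Without that knowledge, the benefit of temporal modeling has a different source.

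**Corollary 5.1.** *In the fractional case, let $M$ be the constant functions, and let the dynamics satisfy Assumption 2.2. Then*
$$V^\star\le\mathbb E\Big[\frac1{n(X_0)}\Big]\min_{\varepsilon\le\pi\le1-\varepsilon}\Big(\frac{\sigma_1^2}\pi+\frac{\sigma_0^2}{1-\pi}\Big),$$
*with equality if and only if the batch size is constant.*

*Proof.* Let $N$ use the minimizing fraction. In (5), $a=c$ is feasible and gives the right side. It is the minimizer exactly when $R(N)c$ is constant, that is, when the batch size is constant. In that case $N$ is a conditional Neyman allocation, so equality holds. Otherwise $V^\star\le V(N)$ is strictly smaller. □

The equality case parallels the asymptotic efficiency of the sample mean of a stationary series (Grenander, 1954).

### 5.2 Scope

Traffic is assumed exogenous and finite-valued. The lower bound is proved for Gaussian errors, and a particular non-Gaussian law may allow a smaller variance. Theorem 4.3 is a first-order result at deterministic horizons. We claim no convergence rate for the universal design, and its search over schedules may be slow in practice.

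## 6 NUMERICAL ILLUSTRATION

Take $\sigma_0=1$, $\sigma_1=4$, $(\beta_0,q_0)=(0,1)$, $(\beta_1,q_1)=(0.9,0.04)$ and $\varepsilon=0.1$. Let batch sizes alternate between 45 and 445, with random phase. Then $\kappa_0=0$, $\kappa_1=90$, $\bar\kappa=72$, and $\rho$ alternates between 10 and 90.

Solving a $2\times2$ system shows that $(\kappa A+\rho)^{-1}1$ equals $(4\kappa+90)/(200\kappa+900)$ in quiet periods and $(4\kappa+10)/(200\kappa+900)$ in busy ones. Theorem 4.6 gives the following rounded values.

| Procedure | Treated share, quiet | Treated share, busy | Asymptotic variance |
|---|---|---|---|
| Naive estimator, Neyman | 0.800 | 0.800 | 0.306 |
| Smoother, model-adjusted | 0.800 | 0.800 | 0.142 |
| Smoother, allocation (6) | 0.123 | 0.887 | 0.110 |

The optimum measures the persistent arm mainly in busy periods. It spends quiet periods on the arm whose mean cannot be interpolated.

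## 7 CONCLUSION

We identified the efficiency bound for the running treatment effect under linear latent dynamics and ergodic traffic, and attained it without knowledge of either. The model-adjusted allocation is the constant-traffic case of a conditional Neyman rule and can be far from optimal otherwise. Convergence rates under mixing assumptions, and traffic that responds to treatment, remain open.

## References

Algoet, P. (1994). The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inform. Theory* 40.

Armstrong, T. B. (2022, revised 2026). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. arXiv:2305.17187.

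Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

El-Krunz, S. M. and Studden, W. J. (1991). Bayesian optimal designs for linear regression models. *Ann. Statist.* 19.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Statist.* 25.

Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econ. Statist.* 29.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

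Meier, L., Peschon, J. and Dressler, R. (1967). Optimal control of measurement subsystems. *IEEE Trans. Automat. Control* 12.

Merhav, N., Ordentlich, E., Seroussi, G. and Weinberger, M. (2002). On sequential strategies for loss functions with memory. *IEEE Trans. Inform. Theory* 48.

Mo, Y., Garone, E. and Sinopoli, B. (2014). On infinite-horizon sensor scheduling. *Systems Control Lett.* 67.

Neopane, O., Ramdas, A. and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341.

Sahu, S. and Wells, M. T. (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

Shao, J., Wei, W. and Wang, J. (2026). Adaptive A/B testing under nonstationary dynamics using state-space models. *AISTATS*, PMLR 300.

Uziel, G. and El-Yaniv, R. (2017). Multi-objective non-parametric sequential prediction. arXiv:1703.01680.

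Wu, Y., Zheng, Z., Zhang, G., Zhang, Z. and Wang, C. (2025). Nonstationary A/B tests: Optimal variance reduction, bias correction, and valid inference. *Management Science* 71.

Zhao, L., Zhang, W., Hu, J., Abate, A. and Tomlin, C. J. (2014). On the optimal solutions of the infinite-horizon linear sensor scheduling problem. arXiv:1312.0157.

# Supplementary Materials

## A USEFUL LEMMAS

We use three standard facts. The first two are in Hall and Heyde (1980). The third is Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), rescaled.

* **Martingale CLT.** Suppose the summed conditional variances of a square-integrable martingale difference array converge in probability to a constant $v\ge0$. If the summed conditional absolute moments of order $2+\delta$ tend to zero in probability, the row sums converge in law to $\mathrm N(0,v)$.
* **Burkholder–Doob inequality.** Let $1<p\le2$. If martingale increments have $L^p$ norm at most $b$, the largest of the first $T$ partial sums in absolute value has $L^p$ norm at most $C_pbT^{1/p}$.
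* **Exponential weights.** With $I$ experts, losses in $[-b,b]$ and rate $\theta$, the probability-weighted loss over $u$ rounds exceeds that of any expert by at most $\theta^{-1}\log I+\theta ub^2/2$.

Constants $C$ are deterministic and may change between lines. They may depend on the model and on a bound for $|\lambda|$, but not on the interval or allocation.

For a block matrix, write $\|H\|_\infty=\max_t\sum_s\|H_{ts}\|$. This norm is submultiplicative, and it dominates the operator norm for symmetric $H$. Let $\gamma_h=\sum_k\|\Psi_k\|\|\Psi_{k+|h|}\|$, so that $\|\Gamma_h\|\le\gamma_h$ and $\sum_h|h|\gamma_h<\infty$.

The first lemma is a version of known inverse-decay results (Demko et al., 1984; Jaffard, 1990).

**Lemma A.1.** *If $\Sigma\succeq0$ is indexed by $B$ and $\|\Sigma_{ts}\|\le\gamma_{t-s}$, then $\|(\Sigma+R_B)^{-1}\|_\infty\le C$.*

*Proof.* The diagonal entries of $R_B$ lie in a fixed interval $[r_-,r_+]\subset(0,\infty)$. Let $H=\Sigma+R_B$, and let $H_b$ retain the blocks with $|t-s|\le b$. Then $\|H-H_b\|_\infty\le C/b$. For large $b$, the spectrum of $H_b$ thus lies in $[r_-/2,\theta]$, where $\theta=r_++\sum_h\gamma_h$.

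Expand $H_b^{-1}=\theta^{-1}\sum_k(I-H_b/\theta)^k$. The $k$th power has operator norm at most $\omega^k$, where $\omega=1-r_-/(2\theta)$, and has at most $2kb+1$ nonzero blocks per row. By Cauchy–Schwarz, its $\|\cdot\|_\infty$ norm is at most $\sqrt{K(2kb+1)}\,\omega^k$. Hence $\|H_b^{-1}\|_\infty\le C\sqrt b$. For one fixed large $b$ we get $\|H_b^{-1}(H-H_b)\|_\infty\le1/2$, and a Neumann series finishes the proof. □

Let $\Gamma_B^\circ$ be the covariance matrix of $\big(\sum_{s\in B,\,s\le t}\Psi_{t-s}\eta_s\big)_{t\in B}$. Define $Q_B^\circ$ and $\ell_B^\circ$ with $\Gamma_B^\circ$ in place of $\Gamma_B$. For given estimates, put $\Delta=\sum_h\|\hat\Gamma_h-\Gamma_h\|+\max_d|\hat\sigma_d^2-\sigma_d^2|$.

**Lemma A.2** (Near additivity). *For $\lambda$ in a fixed ball:*

*(a) The weights (4) satisfy $\max_t|a_t|\le C$. The function $\ell_B/|B|$ is bounded by $C$ and is $C$-Lipschitz in $\lambda$.*

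*(b) If $B$ is cut into $r$ intervals $B^1,\dots,B^r$, then $|\ell_B-\sum_i\ell_{B^i}|\le Cr$.*

*(c) $\sum_{t,s}\|(\Gamma_B-\Gamma_B^\circ)_{ts}\|\le C$ and $|\ell_B-\ell_B^\circ|\le C$.*

*(d) If $\Delta$ is below a fixed positive constant, then (a) holds for the estimated quantities, and $|\hat\ell_B-\ell_B|\le C\Delta|B|$.*

*Proof.* Lemma A.1 bounds the weights for $\Gamma_B$, for its block-diagonal parts and for $\Gamma_B^\circ$. A Neumann series extends the bound to small $\Delta$. The rest of (a) follows because the gradient of $\ell_B$ in $\lambda$ is $2D_B(a)$.

To compare two versions of (3), evaluate each objective at the other's minimizer. The minima then differ by at most $C$ times the sum of the norms of all block differences. This sum is at most $r\sum_h|h|\gamma_h$ in (b), and at most $C\Delta|B|$ in (d). In (c), for $B=[1,L]$, the block difference is $\sum_{i\ge0}\Psi_{t+i}\Psi_{s+i}^\top$. The sum is therefore at most $(\sum_kk\|\Psi_k\|)^2$. □

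**Lemma A.3** (Uniform lower bound). *The functions $\phi_L$ converge uniformly on balls. For each $\lambda$,*
$$\sup_N\ \mathbb E\big(\phi(\lambda)-T^{-1}\ell_{[1,T]}(N,\lambda)\big)_+\to0 .$$
*The supremum is over admissible sequences in which $N_t$ is a function of $X_{\le t}$ and a random element $\Xi$ independent of $X$.*

*Proof.* For $k\le\infty$, let
$$\psi_{L,k}=\min_gL^{-1}\mathbb E\big[\ell_{[1,L]}(g(X),\lambda)\mid X_t,\ -k<t\le0\big].$$
This is a fixed Lipschitz function of the finitely many conditional probabilities of $(X_1,\dots,X_L)$. By martingale convergence, $\mathbb E\psi_{L,k}\to\bar\psi_L:=\mathbb E\psi_{L,\infty}$.

Build a plan of length $T$ as follows. Wait $k$ periods. In each successive window of length $L$, use the minimizing $g$ given the preceding $k$ states. Lemma A.2 gives $\limsup_T\phi_T\le\mathbb E\psi_{L,k}+C/L$. Letting $k\to\infty$,
$$\limsup_T\phi_T\le\bar\psi_L+C/L. \tag{7}$$

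Now take any $N$ as in the statement, and put $Z_s=L^{-1}\ell_{[s+1,s+L]}(N,\lambda)$. Given $\Xi$ and $X_{\le s}$, the allocation on this window is a plan. So $\mathbb E[Z_s\mid\Xi,X_{\le s}]$ is at least the shift of $\psi_{L,\infty}$ by $s$. The differences $Z_s-\mathbb E[Z_s\mid\Xi,X_{\le s}]$ are bounded and uncorrelated at lags of at least $L$. A sum of at most $T$ of them has $L^2$ norm at most $C\sqrt{LT}$.

Apply Lemma A.2(b) to each of the $L$ tilings by windows, and average:
$$\ell_{[1,T]}\ge\sum_{s=0}^{T-L}Z_s-CT/L-CL .$$
The $L^1$ ergodic theorem for $\psi_{L,\infty}$ now yields
$$\sup_N\mathbb E\big(\bar\psi_L-C/L-T^{-1}\ell_{[1,T]}\big)_+\to0. \tag{8}$$
In particular $\liminf_T\phi_T\ge\bar\psi_L-C/L$. With (7), this shows that $\phi$ exists and that $|\phi-\bar\psi_L|\le C/L$. Then (8) gives the claim. Uniformity on balls follows from the common Lipschitz bound. □

Write $\mathcal F_t=\sigma(X,U,\zeta,\eta_{\le t},\xi_{\le t})$. Note that $N_t$ is $\mathcal F_{t-1}$-measurable.

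**Lemma A.4** (Consistency). *Under any design, $\hat m_T-m=O_p(T^{-1/2})$, and the estimates of Section 3.3 satisfy $\Delta\to0$ almost surely.*

*Proof.* Let $p=1+\delta/2$. Extend $\eta$ independently to nonpositive times. Then
$$W_t:=\bar Y_t-m(X_t)=\sum_{k\ge0}\Psi_k\eta_{t-k}+e_t+\tilde\zeta_t,\qquad\sum_{t\ge1}\|\tilde\zeta_t\|_{L^{2p}}<\infty .$$
Expand $E_{t,h}=W_{t+h}W_t^\top-\Gamma_h-\mathbf 1\{h=0\}R(N_t)$. The terms containing $\tilde\zeta$ have summable $L^p$ norms, uniformly in $h$. The others are centered products of two factors from $\eta$ and $e$, with summable coefficients. Each such product is an $L^p$-bounded martingale difference sequence for the filtration $\mathcal F$, taken at the later of its two time indices.

By Burkholder–Doob, uniformly in $h$,
$$\Big\|\max_{u\le T}\Big|\sum_{t\le u}E_{t,h}\Big|\Big\|_{L^p}\le CT^{1/p}.$$
The same bound holds for $S_t(d)-\sigma_d^2$. It holds with $p=2$ for $W_t\mathbf 1\{X_t=x\}$. The normalized least-squares Gram matrix converges almost surely to a positive definite matrix, so $\hat m_T-m=O_p(T^{-1/2})$.

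Markov's inequality and Borel–Cantelli along $T=2^i$ give, almost surely,
$$\sum_{0\le h\le\log T}\Big\|\frac1T\sum_{t\le T-h}E_{t,h}\Big\|\to0,\qquad|\hat m_T-m|\log T\to0,\qquad\hat\sigma_d^2\to\sigma_d^2 .$$
In particular $T^{-1}\sum_t|W_t|^2$ is almost surely bounded. Replacing $W$ by $\hat W$ therefore changes each lag by $O(|\hat m_T-m|)$. The biases $\sum_{|h|>\log T}\|\Gamma_h\|$ and $T^{-1}\sum_h|h|\|\Gamma_h\|$ vanish. Finally, the true spectral density is positive semidefinite, so the multiple of $I$ added to $\hat\Gamma_0$ is at most the total error before that addition. □

## B DETAILED PROOFS

### B.1 Proof of Theorem 4.3(i)

Until Step 5, take $T=T_J\sim J^3/3$. Finitely many initial stages never affect the limits below.

**Step 1: The multipliers are bounded.** By stationarity and the ergodic theorem, the probability that stage $j$ is irregular tends to zero. Hence
$$\sum_{j\le J,\ j\text{ irregular}}j^2=o_p(T). \tag{9}$$
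Likewise, the share of irregular stages in $\sum_{j\le J}j^{-1/2}$ tends to zero in probability, and so almost surely along a subsequence. Thus $\sum_{j\text{ regular}}j^{-1/2}=\infty$ almost surely.

By (4), $D_j/j^2=f_j-H_j\lambda_j$. Here $f_j$ is the value at multiplier zero, and $H_j$ is the self-adjoint operator on $M$ with
$$\langle\lambda,H_j\lambda\rangle=j^{-2}\lambda^\top(\hat\Gamma_{B_j}+\hat R_{B_j})^{-1}\lambda .$$
Almost surely, in all large regular stages each state $x$ has frequency at least $\mathbb P(X_0=x)/4$. By Lemmas A.2 and A.4, in all large regular stages $|f_j|\le C$ and $H_j$ has spectrum in $[1/C,C]$. For these stages,
$$|\lambda_{j+1}|-C^2\le(1-j^{-1/2}/C)\,(|\lambda_j|-C^2).$$
It follows that $\limsup_j|\lambda_j|\le C^2$ almost surely. From now on Lemma A.2 is used on the ball of radius $\Lambda=C^2+1$. Almost surely, for all large $j$,
$$\max_{t\in B_j}|a_t|\le C,\qquad|D_j|\le Cj^2,\qquad\max_i|\hat\ell_j(i)|\le Cj^2. \tag{10}$$

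**Step 2: The imbalance is negligible.** Let $\chi_j$ indicate that stage $j$ is regular. The update gives
$$\chi_jD_j=j^{5/2}(\lambda_{j+1}-\lambda_j),$$
$$2\chi_j\langle\lambda_j,D_j\rangle=j^{5/2}\big(|\lambda_{j+1}|^2-|\lambda_j|^2\big)-\chi_jj^{-5/2}|D_j|^2 .$$
By summation by parts and (10), both sums over $j\le J$ are almost surely $O(J^{5/2})$. Use (9) for the irregular stages, and recall that $\hat\ell_j(I_j)=\hat Q_j+2\langle\lambda_j,D_j\rangle$. We obtain
$$\sum_{j\le J}D_j=o_p(T),\qquad\sum_{j\le J}\hat Q_j=\sum_{j\le J}\hat\ell_j(I_j)+o_p(T). \tag{11}$$

**Step 3: Upper bound on the variance criterion.** For large $k$, on any initial segment of $[2^k,2^{k+1})$, the exponential-weights bound is $O(2^{5k/2}\log(k+2))$.

The differences $\hat\ell_j(I_j)-\sum_ip_j(i)\hat\ell_j(i)$ have mean zero given $X,\zeta,\eta,\xi,I_1,\dots,I_{j-1}$. Multiply them by the predictable indicator of the last bound in (10). This changes finitely many terms and gives a martingale with variance $O(J^5)$. Therefore, for every fixed schedule $i$,
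$$\sum_{j\le J}\hat\ell_j(I_j)\le\sum_{j\le J}\hat\ell_{B_j}(N^i,\lambda_j)+o_p(T). \tag{12}$$
Lemmas A.2(d) and A.4 allow us to remove the hats on the right.

Fix a listed plan $g$ of length $L$, and let $F_g(\lambda)=L^{-1}\mathbb E\ell_{[1,L]}(g(X),\lambda)$. By Lemma A.2, the average of $\ell_{B_j}(N^i,\lambda)$ over the $L$ offsets of $g$ is at most
$$\sum_{s\in B_j}L^{-1}\ell_{[s,s+L-1]}\big(g(X_s,\dots,X_{s+L-1}),\lambda\big)+Cj^2/L+CL .$$
Each summand is a quadratic polynomial in $\lambda$ with bounded stationary coefficients. By the ergodic theorem, the supremum over $|\lambda|\le\Lambda$ of the distance between $F_g(\lambda)$ and $j^{-2}$ times this sum tends to zero in $L^1$.

Average (12) over the offsets and use the concavity of $F_g$:
$$\frac1T\sum_{j\le J}\hat\ell_j(I_j)\le F_g(\bar\lambda)+C/L+o_p(1),\qquad\bar\lambda=\frac1T\sum_{j\le J}j^2\lambda_j. \tag{13}$$
Almost surely $|\bar\lambda|\le\Lambda$ for large $J$.

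Given $\omega>0$, choose $L$ so that $C/L\le\omega$ and $\phi_L\le V^\star+\omega$ on the ball. Plans of length $L$ form a compact set, and $F_g(\lambda)$ is jointly continuous. So some finite set of listed plans satisfies $\min_gF_g\le\phi_L+\omega$ on the ball. Apply (13) to each of them and use (11). Since $\omega$ is arbitrary, $\hat V_T\le V^\star+o_p(1)$.

**Step 4: Lower bound on the variance criterion.** For fixed $\lambda\in M$, definition (3) and Lemmas A.2–A.4 give
$$\sum_j\{\hat Q_j+2\langle\lambda,D_j\rangle\}\ge\sum_j\hat\ell_{B_j}(N,\lambda)=\ell_{[1,T]}(N,\lambda)+o_p(T)\ge T\phi(\lambda)-o_p(T).$$
Here Lemma A.3 is used with $\Xi=(U,\zeta,\eta,\xi)$. Apply (11) and choose $\lambda$ with $\phi(\lambda)$ close to $V^\star$. Together with Step 3, this proves $\hat V_T\xrightarrow{p}V^\star$.

**Step 5: Asymptotic normality.** From (1) and (2),
$$T(\hat\tau_T-\bar\tau_T)=\Big\langle\hat m_T-m,\sum_jD_j\Big\rangle+\sum_{t\le T}\big\{(a_t-c)^\top(\zeta_t+z_t)+a_t^\top e_t\big\}.$$
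The first term is $o_p(\sqrt T)$ by Lemma A.4 and (11).

The weights of stage $j$ are $\mathcal F_{T_{j-1}}$-measurable, because that $\sigma$-field contains all of $X$ and $U$. In the second term, replace them by $c$ whenever the first bound in (10) fails. This affects finitely many stages and makes the weights bounded by a constant.

The contribution of $\zeta$ is then $O_p(1)$. In each stage, the innovations from earlier stages contribute a term of $L^1$ norm at most $C\sum_kk\|\Psi_k\|$. Their total is $O_p(J)=o_p(\sqrt T)$. What remains is
$$\sum_{s\le T}(y_s^\top\eta_s+a_s^\top e_s),\qquad y_s=\sum_{t\in B_j,\ t\ge s}\Psi_{t-s}^\top(a_t-c)\quad(s\in B_j).$$
This is an $\mathcal F_s$-martingale with bounded predictable coefficients, so the Lyapunov condition holds after division by $\sqrt T$. Its conditional variances over stage $j$ sum to $Q^\circ_{B_j}(a,N)$. By Lemmas A.2(c) and A.4, this is $\hat Q_j+o(j^2)$ almost surely. Step 4 and the martingale CLT give the limit.

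For general $T$, the unfinished stage has $O(T^{2/3})$ periods and adds only $\sum c^\top e_t=O_p(T^{1/3})$. Both limits persist.

Finally, adding an element of $M$ to $m$ adds it to the fitted values. By induction over stages, the residuals, allocations and weights are unchanged. Hence so are $\hat\tau_T-\bar\tau_T$ and $\hat V_T$. □

### B.2 Proof of Theorem 4.3(ii)

By monotone convergence we may assume that $w$ is bounded. Give $m$ an independent Gaussian prior on $M$ with mean $m_0$ and covariance $(s^2/T)I$. Reveal $X$, $U$ and $\zeta$ to the estimator.

Each $N_t$ is determined by these variables and earlier observations. The factor of the likelihood involving $\mu$ is therefore
$$\prod_t\exp\big\{-\tfrac12(\bar Y_t-\mu_t)^\top R(N_t)^{-1}(\bar Y_t-\mu_t)\big\},$$
exactly as if the realized allocation had been fixed in advance. The posterior of $T\bar\tau_T$ is thus Gaussian. Its variance is the least linear prediction error for that fixed allocation:
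$$P_T=\min_a\Big\{Q^\circ_{[1,T]}(a,N)+\frac{s^2}T|D_{[1,T]}(a)|^2\Big\}.$$
For each $\lambda$, we have $s^2|D|^2/T\ge2\langle\lambda,D\rangle-T|\lambda|^2/s^2$. Apply Lemma A.2(c), and Lemma A.3 with $\Xi=(m,U,\zeta,\eta,\xi)$. Uniformly over designs,
$$P_T/T\ge\phi(\lambda)-|\lambda|^2/s^2-o_p(1).$$

The mean of a Gaussian law minimizes the expectation of any nondecreasing function of absolute error. So the lower limit of the optimal Bayes risk is at least
$$\mathbb E\,w\Big(\big(\phi(\lambda)-|\lambda|^2/s^2\big)_+^{1/2}|Z|\Big).$$
The Bayes risk is at most the maximal risk on $\{|m-m_0|\le b/\sqrt T\}$, plus $\sup w$ times the prior mass outside this ball. That mass does not depend on $T$ and vanishes as $b\to\infty$. Let $b\to\infty$, then $s\to\infty$, and take the supremum over $\lambda$. □

### B.3 Proof of Theorem 4.5

**Step 1: Upper bound.** Fix a stationary policy $N$, and put $a=a^N$, $u=R(N)a$ and $B=[1,T]$. The Lagrange condition for (5) is
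$$\Gamma(a-c)+u=\lambda^N(X_0)\quad\text{for some }\lambda^N\in M. \tag{14}$$
Stationarity and $\sum|h|\gamma_h<\infty$ give $\mathbb EQ_B(a,N)=TV(N)+O(1)$. The constraint in (5) gives $\mathbb ED_B(a)=0$. Hence, for every $\lambda$,
$$\mathbb E\ell_B(N,\lambda)\le TV(N)+O(1). \tag{15}$$
Lemma A.3 then implies $V^\star\le V(N)$.

**Step 2: A supporting inequality.** Let $N'$ be any admissible sequence, with weights $a'$ given by (4) at $\lambda^N$. In each coordinate,
$$\sigma^2a'^2/N'\ge2a'u-N'u^2/\sigma^2,$$
with equality when $(a',N')=(a,N)$. Combine this with the tangent inequality for the convex form $(a-c)^\top\Gamma_B(a-c)$. The objective of (3) at $(a',N')$ then exceeds its value at $(a,N)$ by at least
$$\sum_{t\in B}\sum_d\frac{u_t(d)^2}{\sigma_d^2}\{N_t(d)-N'_t(d)\}+2(a'-a)^\top\{\Gamma_B(a-c)+u-\lambda^N\}.$$
By (14), the last term equals $-2\sum_{t\in B,\,s\notin B}(a_t'-a_t)^\top\Gamma_{t-s}(a_s-c)$. Its expectation is $O(1)$, since $a'$ is bounded and $a\in\mathcal H$. Thus, uniformly in $N'$,
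$$\mathbb E\ell_B(N',\lambda^N)\ge TV(N)+\sum_{t\in B}\sum_d\sigma_d^{-2}\,\mathbb E\big[u_t(d)^2\{N_t(d)-N_t'(d)\}\big]-O(1). \tag{16}$$
Taking $N'=N$ and using (15) gives $T^{-1}\mathbb E\ell_B(N,\lambda^N)\to V(N)$. This justifies the interpretation stated after (5). Taking $N'$ stationary and applying (15) to it gives
$$V(N')\ge V(N)+\sum_d\sigma_d^{-2}\,\mathbb E\big[u(d)^2\{N(d)-N'(d)\}\big]. \tag{17}$$

**Step 3: Sufficiency.** By convexity, Definition 4.4 is equivalent to the almost sure condition
$$\sum_d\sigma_d^{-2}\,\mathbb E[u(d)^2\mid X_{\le0}]\,\{N(d)-\nu(d)\}\ge0\quad\text{for all }\nu\in\mathcal N(X_0). \tag{18}$$
If (18) holds and $N'$ follows a plan, conditioning on $X_{\le t}$ shows that the sum in (16) is nonnegative. Hence $V^\star\ge\phi(\lambda^N)\ge V(N)$. With Step 1, $V(N)=V^\star$ and $N$ is a minimizer.

**Step 4: Existence and necessity.** Stationary policies form a closed, convex, uniformly bounded subset of $L^2$, which is weakly compact. On this set, integration against the integrable function $u(d)^2$ is weakly continuous. By (17), $V$ is weakly lower semicontinuous. So a minimizer $N$ exists.

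Let $N^\theta=N+\theta(N'-N)$ for a stationary policy $N'$ and $0<\theta\le1$, and let $u^\theta$ correspond to $N^\theta$. Apply (17) with base point $N^\theta$ and competitor $N$. Since $V(N)\le V(N^\theta)$,
$$\sum_d\sigma_d^{-2}\,\mathbb E\big[u^\theta(d)^2\{N(d)-N'(d)\}\big]\ge0 .$$
As $\theta\to0$, the uniformly positive operators $\Gamma+R(N^\theta)$ converge in norm. Hence $u^\theta\to u$ in $L^2$, and the inequality holds for $u$.

Choose $N'=\nu$ on an arbitrary $X_{\le0}$-measurable subset of $\{X_0=x\}$, and $N'=N$ elsewhere. Letting $\nu$ range over a countable dense subset of $\mathcal N(x)$ gives (18). □

### B.4 Proof of Theorem 4.6

The arms are uncorrelated, so changing the sign of arm 0 lets us take $c=(1,1)^\top$. The inverse covariance operator of arm $d$ is $\alpha_d+(\beta_d/q_d)A$. For a stationary policy $N$, put
$$\rho^N(d)=\sigma_d\alpha_d+N(d)/\sigma_d,\qquad v(d)=u(d)/\sigma_d .$$
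Each operator $\kappa_dA+\rho^N(d)$ is bounded and uniformly positive. Equation (14) becomes $\{\kappa_dA+\rho^N(d)\}v(d)=1$, and
$$V(N)=\sum_d\sigma_d\,\mathbb Ev(d)=\sum_d\sigma_d\max_v\mathbb E\big[2v-v\{\kappa_dA+\rho^N(d)\}v\big]. \tag{19}$$
The budget constraint gives $\sum_d\sigma_d\rho^N(d)=\sigma_+\rho$. For $N^{\rm MA}$, both $\rho^N(d)$ equal $\rho$.

**(i) The two bounds.** The formula for $V(N^{\rm MA})$ follows from (19). Inserting $\bar v$ in both maxima gives $V(N)\ge\sigma_+G(\bar\kappa)$ for every $N$. Equality holds exactly when
$$\{\kappa_dA+\rho^N(d)\}\bar v=1,\qquad d=0,1. \tag{20}$$
Now apply Theorem 4.5.

**(ii) The dichotomy.** Since $N^{\rm MA}$ is interior, (18) says that it is optimal exactly when
$$\mathbb E[v(1)^2-v(0)^2\mid X_{\le0}]=0 .$$
This holds if $\kappa_0=\kappa_1$. It also holds for constant batch size, because then $v(d)=1/\rho$.

Conversely, optimality implies $\mathbb E[\rho v(1)^2]=\mathbb E[\rho v(0)^2]$. Let $\tilde A=\rho^{-1/2}A\rho^{-1/2}\succeq0$, and let $\varsigma$ be its spectral measure at the vector $\rho^{-1/2}$. Since $\rho^{1/2}v(d)=(1+\kappa_d\tilde A)^{-1}\rho^{-1/2}$,
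$$\mathbb E[\rho v(d)^2]=\int(1+\kappa_dy)^{-2}\,\varsigma(dy).$$
Both $1+\kappa_dy$ are positive on the spectrum. If $\kappa_0\ne\kappa_1$, the difference of the two integrands has one strict sign at all spectral points $y>0$. So $\varsigma$ is concentrated at zero, which means $A(1/\rho)=0$. For any $v$, $\mathbb E[vAv]=\mathbb E(v_1-v)^2$. Thus $1/\rho$ is shift invariant, and by ergodicity the batch size is constant.

**(iii) Periodic and i.i.d. traffic.** For periodic traffic, $X_{\le0}$ determines the path. Formula (6) solves (20), and its coordinates sum to $n(X_0)$. When admissible, it is therefore a stationary policy attaining the lower bound.

Now let the traffic be i.i.d. with nonconstant batch size and $\kappa_0\ne\kappa_1$. Suppose that $V^\star=\sigma_+G(\bar\kappa)$. An optimal policy exists and satisfies (20). Eliminating $A\bar v$ gives
$$\{\kappa_1\rho^N(0)-\kappa_0\rho^N(1)\}\,\bar v=\kappa_1-\kappa_0\ne0 .$$
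So $\bar v$ is nonzero and $X_{\le0}$-measurable. Some $\kappa_d$ is nonzero, so (20) shows that $A\bar v$, and hence $\bar v_1$, is also $X_{\le0}$-measurable. Shifting back, $\bar v$ is $X_{\le-1}$-measurable.

Resample $X_0$ independently, and use primes for the resulting quantities. Then $\bar v_0=\bar v_0'$ almost surely. On $\ell^2(\mathbb Z)$, the matrix $H=\bar\kappa A+\operatorname{diag}(\rho_t)$ is tridiagonal, bounded and uniformly positive. A Neumann series shows that the entries of $H^{-1}$ decay exponentially. By square integrability and Borel–Cantelli, the sequences $\bar v_t$ and $\bar v_t'$ almost surely grow at most linearly. They satisfy
$$\big(H(\bar v-\bar v')\big)_t=(\rho_0'-\rho_0)\,\bar v_0'\,\mathbf 1\{t=0\}.$$
Pairing with row zero of $H^{-1}$ gives $\bar v_0-\bar v_0'=(\rho_0'-\rho_0)\bar v_0'(H^{-1})_{00}$. This is nonzero with positive probability, a contradiction.

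**(iv) The worst-case ratio.** Any two stationary policies satisfy $R(N)\preceq\frac{1-\varepsilon}\varepsilon R(N')$. By (5) and Theorem 4.5, $V(N)\le\frac{1-\varepsilon}\varepsilon V^\star$.

For sharpness, take $\sigma_0=1$ and $\sigma_1=s$, where $\varepsilon<1/(1+s)<1/2$. Let the batch size alternate between $1$ and $k$. (Multiplying the batch sizes and both $\sigma_d^2$ by a common factor changes nothing.) Set
$$(\beta_0,q_0)=(0,k),\qquad(\beta_1,q_1)=(1-1/k,\,1/k).$$
Then $\alpha_0=\alpha_1=1/k$, so $N^{\rm MA}(0)\to1/(1+s)$ in quiet periods. Arm 0 alone gives $\liminf_kV(N^{\rm MA})\ge(1+s)/2$.

For comparison, always give arm 0 the share $1-\varepsilon$. In (5), use $a(0)=1$, and let $a(1)$ be $2$ in busy periods and $0$ in quiet ones. The alternating function $a(1)-1$ is an eigenfunction of $A$ with eigenvalue 4. Therefore
$$V^\star\le\frac{1+1/k}{2(1-\varepsilon)}+\frac{q_1}{(1+\beta_1)^2}+\frac{2s^2}{\varepsilon k}\ \longrightarrow\ \frac1{2(1-\varepsilon)} .$$
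The lower limit of the ratio is at least $(1+s)(1-\varepsilon)$. Letting $1+s\uparrow1/\varepsilon$ completes the proof. □
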